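# Distance reducing Markov bases of low degree

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The Graver basis is known to be strongly 1-norm reducing and to be a test set for 1-norm reduction. We show that, for every homogeneous configuration, its elements of degree at most $\sigma+1$ are already strongly 1-norm reducing. Here $\sigma$ is determined by the cone of the configuration and the holes of its semigroup. For a normal configuration this degree is at most the rank, and the bound is sharp. A set of moves that passes the Graver test up to a degree $D>\sigma$ connects every fiber of sample size $n$ within $nD/(D-\sigma)$ steps. Finally, testing circuits decides whether a minimal Markov basis is 1-norm reducing for compressed configurations, but not for all graphs. This disproves a conjecture of Clarke, Kosta and Milner.

## 1 Introduction

The sampling method of Diaconis and Sturmfels (1998) needs a set of moves connecting every fiber. Takemura and Aoki (2004) studied the stronger requirement that any two states can be brought closer in the 1-norm by a single move. They proved that the Graver basis has this property in a strong form (their Proposition 2). They also proved that any other set of moves can be tested on the Graver basis (their Propositions 3 and 4), and they noted that computing this basis is the obstacle to using the test.

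Clarke and Kosta (2024) extended these results to inhomogeneous matrices. They showed that circuits suffice for testing minimal Markov bases of complete intersection monomial curves. Clarke, Kosta and Milner (2026) proved the same for graphs with complete intersection toric ideal and conjectured it for all graphs. The diameter bounds of Stanley and Windisch (2018) also pass through the whole Graver basis. Much more is known about connectivity alone. A normal configuration of rank $r$ has a Markov basis of degree at most $r$ (Theorem 13.14 of Sturmfels (1995); Bruns, Gubeladze and Trung (1997)), although its Graver degree is unbounded already for $r=2$.

In this paper we prove that the same bound holds for strong 1-norm reduction. This is a special case of Theorem 1, which applies to all homogeneous configurations: the 1-norm between two states can be lowered by any prescribed amount $2k$, up to its full value, with one move of degree at most $k+\sigma$. If there are finitely many holes, $\sigma+1$ is at most the Castelnuovo–Mumford regularity of the toric ideal. Theorem 2 then recovers the diameter bound of Takemura and Aoki from the Graver test in degrees up to $\max(2\sigma,1)$.

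Section 2 fixes notation and defines $\sigma$. Section 3.1 proves the degree bounds, and Section 3.2 treats test sets. Section 4 gives applications, examples showing that the results are sharp, and a counterexample to the conjecture on graphs.

## 2 Preliminaries on moves and holes

### 2.1 Notations

Let $A$ be a non-negative integer matrix of rank $r$, with columns $a(i)$ indexed by a finite set $\mathcal I$ of cells. Throughout, $A$ is *homogeneous*: some linear form $t\mapsto|t|$ on the column span equals $1$ on every column. For vectors indexed by cells, $|\cdot|$ is the 1-norm and $e_i$ is a unit vector.

The fibers are the sets $\mathcal F_t=\{x\in\mathbb N^{\mathcal I}\mid Ax=t\}$. A *move* is an integer vector $z=z^+-z^-$ with $Az=0$, and $\deg z=|z^+|=|z^-|$. For $x,y$ in one fiber put
$$\delta(x,y)=\deg(x-y)=|x-y|/2 .$$

A sum of moves is *conformal* if no signs cancel in it. A non-zero move is *primitive* if it is not a conformal sum of two non-zero moves. Every move is a conformal sum of primitive moves. These form the *Graver basis*, and $\mathcal G_D$ denotes those of degree at most $D$. A *circuit* is a primitive move of minimal support. For each move $z\ne0$ there is a circuit $c$ with $\operatorname{supp}c^\pm\subset\operatorname{supp}z^\pm$ (Chapter 4 of Sturmfels (1995)).

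For a finite set $\mathcal B$ of moves, $d_{\mathcal B}(x,y)$ is the least number of steps from $\pm\mathcal B$ leading from $x$ to $y$ inside the fiber. If it is always finite, $\mathcal B$ is a *Markov basis*. We call $\mathcal B$ *1-norm reducing for* $x\neq y$ if one step, taken from $x$ or from $y$, lowers $\delta(x,y)$. It is *strongly* 1-norm reducing for $x,y$ if such a step exists at each end. When no pair is named, the property is required for all pairs.

We say that a move $b$ *reduces* a move $z$ if
$$b^-\le z^+\quad\text{and}\quad\operatorname{supp}b^+\cap\operatorname{supp}z^-\neq\emptyset .$$
The following facts are implicit in Takemura and Aoki (2004); see also Proposition 2.5 of Clarke, Kosta and Milner (2026).

**Lemma 1** *Let $x,y$ lie in one fiber. If $b$ reduces $x-y$, then $x+b\ge0$ and $\delta(x+b,y)<\delta(x,y)$. The converse holds if $x$ and $y$ have disjoint supports. If $b$ reduces $z$, so does some primitive conformal summand of $b$.*

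**Proof.** Let $z=x-y$ and $j\in\operatorname{supp}b^+\cap\operatorname{supp}z^-$. Then $x+b\ge z^++b\geq0$. Also $z+b$ is the difference of the non-negative vectors $z^++b-e_j$ and $z^--e_j$, both of size $\deg z-1$.

If the supports are disjoint, then $x=z^+$ and $y=z^-$. In this case $\delta(x+b,y)=|y|$ unless the support of $x+b$ meets that of $y$, which gives the converse. For the last claim take a summand that is positive at $j$. Q.E.D.

### 2.2 Holes

Let $Q$, $\mathbb ZA$ and $K$ be the semigroup, the lattice and the real cone generated by the columns. Elements of $(K\cap\mathbb ZA)\setminus Q$ are *holes*, and $A$ is *normal* if there are none. Put
$$\kappa=\min\{|t| : t\in\mathbb ZA\cap\operatorname{relint}K\},\qquad s=r-\kappa .$$
The sum of $r$ independent columns lies in the relative interior, so $0\le s\le r-1$.

For $h\in K\cap\mathbb ZA$ let $M(h)$ be the set of coordinatewise minimal vectors $v\in\mathbb N^{\mathcal I}$ with $h+Av\in Q$. Hemmecke, Takemura and Yoshida (2009) use the corresponding monomial ideals to compute holes. Define
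$$\sigma=\max\{\,|h|+|v| : h\in K\cap\mathbb ZA,\ |h|\le s,\ v\in M(h)\}. \tag{1}$$

**Proposition 1** *The number $\sigma$ is finite. If $A$ is normal, then $\sigma=r-\kappa$. If $A$ has finitely many holes and $\eta$ is the largest value of $|h|$ on them, then $\sigma\le\max(r-\kappa,\eta+1)$.*

**Proof.** Finitely many $h$ occur in (1), and each $M(h)$ is finite by Dickson's lemma. If $h\in Q$, then $M(h)=\{0\}$, which settles the normal case. If $v\in M(h)$ and $v_i>0$, then $h+A(v-e_i)$ is a hole. Hence $|h|+|v|-1\le\eta$. Q.E.D.

**Remark 1** Suppose that there are finitely many holes and that the toric ideal $I_A$ is non-zero. By the theorems of Hochster, Danilov and Stanley (Theorem 6.3.5 of Bruns and Herzog (1998)), the ring $\mathbb C[K\cap\mathbb ZA]$ is Cohen–Macaulay of regularity $r-\kappa$. If there are holes, its quotient by $\mathbb C[Q]$ is the first local cohomology module of $\mathbb C[Q]$. So the bounds in Proposition 1 equal $\operatorname{reg}\mathbb C[Q]$ (compare Tran (2017)), and
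$$\sigma+1\le\operatorname{reg}I_A .$$

## 3 Distance reduction by moves of low degree

We first prove an exchange lemma in the cone $K$ and derive the degree bound from it (Theorem 1). Proposition 2 is a second bound, useful when $K$ has few facets. We then shorten the Graver test (Theorem 2 and Proposition 3).

### 3.1 An exchange property

The next proof draws on two older devices. Counting fractional coordinates in a section of a cube is the method of Grinberg and Sevast'yanov (1980). Complementing coefficients in a parallelepiped is familiar from Ewald and Wessels (1991). We apply both along the edges of one polytope.

**Lemma 2** *Let $p_1,\dots,p_n,q_1,\dots,q_n$ be columns of $A$, not necessarily distinct, with $\sum p_i=\sum q_j$. For each $1\le k\le n$ there are $S,T\subset\{1,\dots,n\}$ with*
$$|T|=k,\qquad|S|\le k+s,\qquad\sum_{i\in S}p_i-\sum_{j\in T}q_j\in K .$$

**Proof.** Consider the polytope
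$$Z=\Big\{(\lambda,\mu)\in[0,1]^n\times[0,1]^n : \sum\lambda_ip_i=\sum\mu_jq_j\Big\}.$$
At a point of $Z$, let $\alpha$ be the number of $i$ with $\lambda_i>0$, and let $\beta$ be the number of $j$ with $\mu_j=1$. We claim that
$$\alpha\le\beta+s+1\quad\text{at the midpoint of every edge of }Z. \tag{2}$$

Let $(\lambda,\mu)$ be such a midpoint. Put $F=\{i:0<\lambda_i<1\}$, $U=\{j:0<\mu_j<1\}$ and $\phi=|F|+|U|$. The directions in which the point can move both ways inside $Z$ correspond to the linear relations among the $\phi$ vectors $p_i$ $(i\in F)$ and $q_j$ $(j\in U)$. These directions form a line, so the vectors have rank $\phi-1$.

The equation defining $Z$ gives
$$g:=\sum_{i\in F}\lambda_ip_i+\sum_{j\in U}(1-\mu_j)q_j=\sum_{j:\,\mu_j>0}q_j-\sum_{i:\,\lambda_i=1}p_i .$$
The right side shows that $g\in\mathbb ZA$ and $|g|=(|U|+\beta)-(\alpha-|F|)=\phi+\beta-\alpha$.

Choose $r-\phi+1$ further columns that raise the rank to $r$, and add them to $g$. The result is a lattice point. It is also a strictly positive combination of columns of full rank, so it lies in $\operatorname{relint}K$. Therefore
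$$\kappa\le(\phi+\beta-\alpha)+(r-\phi+1),$$
which is (2).

The all-zero and all-one vectors are vertices of $Z$, with $\beta=0$ and $\beta=n$ respectively. The graph of a polytope is connected. Hence some edge joins a vertex with $\beta\le k-1$ to a vertex $(\lambda^*,\mu^*)$ with $\beta\ge k$. A coordinate equal to $1$ at the midpoint equals $1$ at both ends, so $\beta\le k-1$ at the midpoint. By (2), $\alpha\le k+s$ there.

Let $S=\{i:\lambda_i^*>0\}$. These coordinates are positive at the midpoint as well, so $|S|\le k+s$. Let $T$ consist of $k$ indices with $\mu_j^*=1$. Then
$$\sum_{i\in S}p_i-\sum_{j\in T}q_j=\sum_{i\in S}(1-\lambda_i^*)p_i+\sum_{j\notin T}\mu_j^*q_j\in K .$$
Q.E.D.

**Theorem 1** *Let $A$ be homogeneous.*

*(i) Let $x,y$ lie in one fiber, and let $k$ be an integer with $1\le k\le\delta(x,y)$. There is a move $b$ with*
$$\deg b\le k+\sigma,\qquad x+b\ge0,\qquad\delta(x+b,y)\le\delta(x,y)-k .$$

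*(ii) $\mathcal G_{\sigma+1}$ is a strongly 1-norm reducing Markov basis. In particular, if $A$ is normal, the primitive moves of degree at most $r+1-\kappa\le r$ form such a basis.*

**Proof.** Put $z=x-y$. Apply Lemma 2 to the columns listed with multiplicities $z^+$ and $z^-$. We obtain integer vectors $0\le x_0\le z^+$ and $0\le y'\le z^-$, with $|y'|=k$, such that $h=Ax_0-Ay'$ lies in $K\cap\mathbb ZA$ and $|h|\le s$. Since
$$h+A(z^+-x_0)=A(z^--y')\in Q,$$
some $v\in M(h)$ satisfies $v\le z^+-x_0$. Write $h+Av=Au$ with $u\in\mathbb N^{\mathcal I}$. Then $|u|\le\sigma$ by (1).

Put $x'=x_0+v\le z^+$ and $b=y'+u-x'$. This is a move of degree at most $k+\sigma$, and $x+b\ge0$. Moreover
$$x+b-y=(z^+-x'+u)-(z^--y')$$
is a difference of two non-negative vectors of size $\deg z-k$. This proves (i).

For $k=1$ we have $y'=e_j$ with $j\in\operatorname{supp}z^-$. Then $x'_j=0$, so $b_j>0$. Also $b^-\le x'\le z^+$. Thus $b$ reduces $z$, and by Lemma 1 so does an element of $\mathcal G_{\sigma+1}$. The same applies to $-z$, which proves (ii). Q.E.D.

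**Remark 2** Let $\mathcal B_D$ be the set of all moves of degree at most $D$, where $D>\sigma$. The triangle inequality and repeated use of (i) give
$$\lceil\delta(x,y)/D\rceil\le d_{\mathcal B_D}(x,y)\le\lceil\delta(x,y)/(D-\sigma)\rceil .$$

**Remark 3** Let $\mathcal B_{\rm LDI}$ be the set of non-zero moves $z$ such that no move of lower degree reduces $z$ or $-z$. By Propositions 5 and 8 of Takemura and Aoki (2004), it lies in the Graver basis and contains every minimal Markov basis. Theorem 1 sharpens the first inclusion to $\mathcal B_{\rm LDI}\subset\mathcal G_{\sigma+1}$.

For the second bound, write $K=\{t\in\operatorname{span}A:\ell_f(t)\ge0\text{ for all }f\}$, with finitely many non-zero linear forms $\ell_f$ taking integer values on the columns. Put $w_f=\max_i\ell_f(a(i))$ and $W=\sum_fw_f$. The proof uses the standard method of random choice followed by alteration.

**Proposition 2** *If $A$ is normal, the primitive moves of degree at most $\sqrt{2W}+1$ are strongly 1-norm reducing.*

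**Proof.** Let $z$ be a move of degree $n\geq1$, with columns $p_i,q_j$ listed as above. By Lemma 1 it suffices to reduce $z$ by some move of degree at most $\sqrt{2W}+1$. Put $m=\lceil\sqrt{W/2}\,\rceil$. If $n\le m$, the move $-z$ will do.

Otherwise choose an $m$-subset $S$ and an index $j$, uniformly and independently. Set
$$\Delta_f=\max\Big(0,\ \ell_f(q_j)-\sum_{i\in S}\ell_f(p_i)\Big).$$
The numbers $X_i=\ell_f(p_i)/w_f$ and $Y_j=\ell_f(q_j)/w_f$ lie in $[0,1]$ and have the same mean $\theta$. We have $\Delta_f\le w_fY_j\prod_{i\in S}(1-X_i)$. Maclaurin's inequality gives
$$E\,\Delta_f\le w_f\,\theta(1-\theta)^m\le w_f/(2m).$$
Fix $S$ and $j$ with $\sum_f\Delta_f\le W/(2m)$.

If $\Delta_f>0$, some $i\notin S$ has $\ell_f(p_i)\ge1$, because $\sum_{i=1}^n\ell_f(p_i)\ge\ell_f(q_j)$. Adding this $i$ to $S$ lowers the integer $\sum_f\Delta_f$. Repeating the step, we reach $|S|\le m+W/(2m)\le\sqrt{2W}+1$ with $\sum_{i\in S}p_i-q_j\in K$. By normality this vector lies in $Q$, and it yields a move reducing $z$ as in Theorem 1. Q.E.D.

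### 3.2 Some results on test sets

**Theorem 2** *Let $A$ be homogeneous, let $D>\sigma$ be an integer, and let $\mathcal B$ be a finite set of moves.*

*(i) If $L\ge 0$ and $d_{\mathcal B}(z^+,z^-)\le L\deg z$ for all $z\in\mathcal G_D$, then for all $x,y$ in one fiber*
$$d_{\mathcal B}(x,y)\le L\,\frac{D}{D-\sigma}\,\delta(x,y). \tag{3}$$

*(ii) If $\mathcal B$ is 1-norm reducing for $z^+,z^-$ for all $z\in\mathcal G_D$, then (3) holds with $L=1$. Hence $\mathcal B$ is a Markov basis, and $\mathcal F_t$ has diameter at most $|t|D/(D-\sigma)$.*

**Proof.** (i) Suppose first that $\delta(x,y)\le D$. Then $x-y$ is a conformal sum of elements of $\mathcal G_D$. A path stays non-negative when a non-negative vector is added to all its states. So the paths for the summands can be translated and concatenated, giving $d_{\mathcal B}(x,y)\le L\,\delta(x,y)$.

If $\delta(x,y)>D$, take $b$ from Theorem 1 with $k=D-\sigma$. The first case gives $d_{\mathcal B}(x,x+b)\le LD$. Since $\delta(x+b,y)\le\delta(x,y)-(D-\sigma)$, induction on $\delta$ proves (3).

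(ii) Let $0<\delta(x,y)\le D$, and let $z\in\mathcal G_D$ be a conformal summand of $x-y$. By Lemma 1, an element of $\pm\mathcal B$ reduces $z$ or $-z$. It then reduces $x-y$ or $y-x$, so one step lowers $\delta$. By induction $d_{\mathcal B}(x,y)\le\delta(x,y)$ for all these pairs, and (i) applies. Q.E.D.

With $D=\max(2\sigma,1)$ we get the diameter bound $2|t|$, which Takemura and Aoki state for sets passing the full Graver test. For normal $A$ of rank $r\geq2$, only degrees up to $2r-2$ are needed. Theorem 2 does not assert that $\mathcal B$ is 1-norm reducing. Section 4.1 shows that no test of bounded degree can assert this for arbitrary $\mathcal B$, even for normal $A$ of rank 3.

An exact test is available in the following case. Call $A$ *compressed* if it is normal and the forms $\ell_f$ can be chosen with all $w_f=1$. This class includes the decomposable models (see Sullivant (2006)).

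**Proposition 3** *Let $A$ be compressed and let $\mathcal B\subset\mathcal B_{\rm LDI}$, for example a minimal Markov basis. Then $\mathcal B$ is (strongly) 1-norm reducing if and only if it is (strongly) 1-norm reducing for $c^+,c^-$ for every circuit $c$.*

**Proof.** Since all $w_f=1$, the condition $Ax-a(j)\in Q$ depends on $x\in\mathbb N^{\mathcal I}$ only through its support. Suppose that a move $b$ has an entry at least $2$. Let $x$ be the indicator vector of $\operatorname{supp}b^+$, and let $j\in\operatorname{supp}b^-$. Then $Ax-a(j)\in Q$, so a move of degree at most $|x|<\deg b$ reduces $b$. Applying this to both signs, we see that all elements of $\mathcal B$ have entries in $\{0,\pm1\}$.

Given a move $z\neq0$, take a circuit $c$ with $\operatorname{supp}c^\pm\subset\operatorname{supp}z^\pm$. A move with entries in $\{0,\pm1\}$ that reduces $c$ also reduces $z$. The same holds for $-c$ and $-z$. Lemma 1 completes the proof. Q.E.D.

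## 4 Examples and some discussion

### 4.1 Examples

**Poisson regression.** Let the columns be $(1,i)'$ for $0\le i\le N$. This configuration is normal of rank 2. So the moves of degree two are strongly 1-norm reducing for every $N$, while the primitive move $Ne_1-(N-1)e_0-e_N$ has degree $N$. Lattice polygons and lattice boxes are also normal. Hence degree three suffices for two covariates ranging over the lattice points of any convex lattice polygon, and degree $q+1$ suffices for $q$ covariates on a full rectangular grid.

**Poisson regression with infinitely many holes.** The regularity bound of Remark 1 can fail by an exponential amount when there are infinitely many holes. For $m\geq1$ take the $2m+5$ cells
$$o=(1,0,0,0),\quad p_i=(1,0,2^i,0),\quad q_i=(1,0,0,2^i)\quad(0\le i\le m),$$
$$f=(0,1,2^m,0),\quad g=(0,1,0,2^m).$$
The rank is 4. Consider the $2m+1$ moves
$$e_o+e_{p_{i+1}}-2e_{p_i},\qquad e_o+e_{q_{i+1}}-2e_{q_i}\quad(0\le i<m),\qquad e_{q_m}+e_f-e_{p_m}-e_g .$$
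Each raises $x_o+x_f$, so adding them repeatedly leads to a state where none can be added.

In such a state, the frequencies of $p_i$ and $q_i$ for $i<m$ are the binary digits of $t_3$ and $t_4$ modulo $2^m$. Two such states in one fiber therefore differ by an integer multiple of the last move. Since that move can be added to neither, they coincide. Thus the moves form a Markov basis, and $I_A$ is a complete intersection of quadrics with regularity $2m+2$.

Now let $z=2^me_{p_0}+e_g-2^me_{q_0}-e_f$, and let $b$ reduce $z$. As $b^+$ contains $q_0$ or $f$, the fourth or second coordinate forces $b^-$ to contain $g$. The second coordinate then forces $b^+$ to contain $f$, and the third forces $b^-=z^+$. The argument for $-z$ is symmetric. So every 1-norm reducing basis has a move of degree $2^m+1$.

**Hardy–Weinberg model: sharpness of Theorem 1.** With $n$ alleles and ploidy $M$, the cells are the vectors $c\in\mathbb N^n$ with coordinate sum $M$, and $a(c)=c$. This configuration is normal and has a Markov basis of degree two (Chapter 14 of Sturmfels (1995)). Let $\varepsilon_i$ be the unit vectors of $\mathbb N^n$, and call the cells $c_i=M\varepsilon_i$ homozygous.

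Take $M=n\ge2$, so that $r=n$ and $\kappa=1$. Put $c_0=(1,\dots,1)$ and $z=\sum_{i=1}^ne_{c_i}-ne_{c_0}$. If $b$ reduces $z$, then $Ab^-\ge c_0$. If $b$ reduces $-z$, then $Ab^-\ge c_i$ for some $i\geq1$. In both cases $\deg b=n$, so every 1-norm reducing basis has a move of degree $r$.

Appending a cell with a row of its own raises both $r$ and $\kappa$ by one. Hence the bound $r+1-\kappa$ is attained by normal configurations for all $1\le\kappa<r$, even without the requirement of strong reduction.

**Hardy–Weinberg model: no exact test of bounded degree.** Now take $n=3$ and $M=3m+1$ with $m\ge3$, so that $\sigma=2$. Put $c_0=(m,m,m+1)$ and
$$z=me_{c_1}+me_{c_2}+(m+1)e_{c_3}-Me_{c_0}.$$
The moves supported on these four cells are the integer multiples of $z$. Let $\mathcal B$ consist of the primitive moves $b$ such that neither $b$ nor $-b$ reduces $z$ or $-z$. Then $\mathcal B$ fails the Graver test at $z$, which has degree $M$. We show that it passes at every primitive $w\ne\pm z$.

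This is clear if $w\in\mathcal B$. Otherwise, after a change of sign, $w$ reduces $z$ or $-z$. Then $w^+$ contains a cell $f\notin\{c_0,c_1,c_2,c_3\}$. Regard $w^+$ as a list of cells and set aside one copy of $f$. We modify the rest of the list, keeping its sum.

- Suppose that $w$ reduces $z$. Then $Aw^-\ge c_0$, so $\deg w\ge3$ and the rest has at least two entries. While it contains $c_0$, take another entry $c$ and a coordinate $i$ at which $c$ is positive. Replace the two entries by $c_0+\varepsilon_i-\varepsilon_j$ and $c-\varepsilon_i+\varepsilon_j$. For at least one of the two indices $j\ne i$, neither new cell is $c_0$. In this way all copies of $c_0$ disappear.

- Suppose that $w$ reduces $-z$. Then $w^-=ke_{c_0}$ with $k\ge2$. If the rest contains a homozygous cell $c_i$, it also contains a cell $c$ with $i$-th coordinate at most $M-2$, because $(k-1)(M-1)>k(m+1)$. Choose $j\neq i$ at which $c$ is positive. Replace the two entries by $c_i-\varepsilon_i+\varepsilon_j$ and $c+\varepsilon_i-\varepsilon_j$, neither of which is homozygous. In this way all homozygous cells disappear.

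Let $v$ be the resulting frequency vector, including $f$. The move $v-w^-$ reduces $-w$, and its support avoids either $c_0$ or all homozygous cells. By Lemma 1 some primitive move has the same two properties. That move lies in $\mathcal B$, since any move reducing $\pm z$ involves both $c_0$ and a homozygous cell.

**Multi-way tables with fixed one-dimensional marginals.** Consider $n\ge2$ factors with $I\ge2$ levels each. The configuration is normal, and the marginal counts serve as the forms $\ell_f$, so $W=nI$. We show that the least possible maximum degree of a (strongly) 1-norm reducing basis has order $\min(n,\sqrt{nI})$.

Proposition 2 gives the upper bound $\sqrt{2nI}+1$. Degree $n$ also suffices, because the levels of any cell of $z^-$ are covered by at most $n$ cells of $z^+$.

For the lower bound let $N=\lfloor\min(n,\sqrt{nI})/2\rfloor$. We may assume $N\ge2$. Since $N\lceil N/(I-1)\rceil\le n$, the edges of the complete bipartite graph $K_{N,N}$ can be covered by $n$ matchings of size at most $I-1$. Assign a cell to each vertex as follows. In factor $l$, both ends of the $h$-th edge of the $l$-th matching receive level $h$, and all other vertices receive level $I$.

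The two sides give tables $x,y$ with equal marginals. Any two opposite vertices share a level that no other vertex has. So the $2N$ cells are distinct, and covering the levels of one cell requires all $N$ cells of the other side. Every move reducing $\pm(x-y)$ therefore has degree $N$.

**Graphs with fixed degrees.** Let $A$ be the vertex–edge incidence matrix of a simple graph. Conjecture 3.1 of Clarke, Kosta and Milner (2026) says that a minimal Markov basis is 1-norm reducing as soon as it is so for all circuits. The following graph is a counterexample.

Take layers $V_0,\dots,V_4$ of sizes $1,2,2,2,1$, and join all pairs of vertices in consecutive layers. Call this bipartite graph $H$. Attach one triangle at $V_0$ and another at $V_4$, using two new vertices for each. The resulting graph has 12 vertices and 18 edges.

The circuits of a graph are supported on even cycles, on two odd cycles with one common vertex, or on two disjoint odd cycles joined by a path (Proposition 4.2 of Villarreal (1995)). Here they are the cycles of $H$, and the two triangles joined by a path in $H$. Let $c$ be such a circuit.

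If its cycle or path has no chord, the fiber of $c^+$ is $\{c^+,c^-\}$. Then every Markov basis contains $c$ up to sign. Otherwise choose a chord spanning a shortest arc. The chord and the arc form a chordless even cycle, whose move again lies in every Markov basis. The arc has odd length at least three, and the signs of $c$ alternate along it. So this move, suitably signed, reduces $c$ or $-c$. Thus every Markov basis passes the test on circuits.

Now let $t$ be $2$ on $V_0\cup V_4$ and $1$ elsewhere. Each triangle contributes $0$ or $2$ to its vertex of attachment. So the total frequencies between consecutive layers are $(2,0,2,0)$ or $(0,2,0,2)$. In each case the only freedom is the choice of a perfect matching between two layers of size two. Hence $\mathcal F_t=\{x_1,x_2,y_1,y_2\}$, where $x_i$ and $y_j$ always have disjoint supports. This is the pattern described in Remark 2 of Takemura and Aoki (2004).

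The moves $x_1-x_2$ and $y_1-y_2$ come from chordless 4-cycles, so they lie in every Markov basis up to sign. With their help, any one of the four moves $x_i-y_j$ replaces the other three. A minimal Markov basis therefore contains only one of the four, say $\pm(x_1-y_1)$. Lowering $\delta(x_2,y_2)$ requires a step from $x_2$ to some $y_j$, or from $y_2$ to some $x_i$. No such step is available. So no minimal Markov basis of this graph is 1-norm reducing, although all of them pass the test on circuits.

### 4.2 Some discussions

For normal configurations, Theorem 1 gives the exact worst-case degree for 1-norm reduction in terms of $r$ and $\kappa$. For an individual model the bound may be far from optimal, and if the whole Graver basis has degree at most $\sigma+1$, part (ii) adds nothing to the known result. When there are infinitely many holes, we have shown only that $\sigma$ is finite. The second example shows that it can then be exponential in the regularity, even in rank 4. It would be useful to estimate $\sigma$ for non-normal hierarchical models.

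The graph in the last example has several minimal Markov bases, and the argument depends on this. We do not know whether circuits form a test set for graphs whose minimal Markov basis is unique.
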